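# HIDDEN $Z$-STRUCTURE OF SEMIDEFINITE PROGRAMS WHOSE OBJECTIVE HAS A LEAST VALUE AT EVERY MATRIX SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear matrix inequality in $m\times m$ matrix unknowns together with one linear matrix-valued objective. Suppose that the objective has a least value in the Loewner order for every $m$ and every positive definite constant term. Arbitrary auxiliary variables are allowed, and the feasible region itself need not have a least element. We prove that the program can then be compressed, without changing its value, to a Riccati inequality with a $Z$-sign pattern. The compression depends neither on $m$ nor on the constant term, and its size is bounded in terms of the size of the original inequality. The least value is a linear image of the unique positive semidefinite solution of the corresponding Riccati equation.

**Key words.** hidden $Z$-matrices, least element, semidefinite programming, Loewner order, Riccati equation, completely positive map

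**AMS subject classifications.** 90C22, 90C33, 15A24

## 1. Introduction

Given a matrix $M$ and a vector $q$, consider the polyhedron $\{z : z\ge 0,\ q+Mz\ge 0\}$. When the rows of $M$ are grouped into blocks, one for each variable, the vertical linear complementarity problem (VLCP) of Cottle and Dantzig [5] asks for a point of this polyhedron at which every positive variable has a tight row in its block. If $M$ has the $Z$-sign pattern and the polyhedron is nonempty, its least element is such a point. See Cottle and Veinott [6] for least elements of polyhedra, and Mangasarian [12] for sign patterns hidden by a change of variables.

Mohan and Neogy [14] asked how far this phenomenon extends. They showed that all feasible VLCPs with a given matrix are solved by least elements with respect to a fixed simplicial cone exactly when the matrix is vertical block hidden $Z$. Thus a least element property forces a $Z$-structure. Klaus [11] relates these matrices to linear programs over grids and to Markov decision processes.

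Least elements also occur in semidefinite programming. Consider the problem

$$\text{minimize}\quad c(z)=\sum_{i=1}^d c_i z_i\qquad\text{subject to}\qquad q+\sum_{i=1}^d M_i\otimes z_i\succeq 0, \tag{1.1}$$

where the $M_i$ are fixed self-adjoint matrices of order $N$ and the unknowns $z_i$ are self-adjoint matrices of any order $m$. The objective is a matrix. Since the Loewner order is very far from being a lattice order (Kadison [10]), one does not expect a least value.

Nevertheless, a number of classical objects are least or greatest values of programs of this type. They include the shorted operator and the parallel sum [2], the geometric mean [18], the extremal solutions of the Riccati inequalities of control theory [21], [1], and the extremal Schur complements behind outer factorization [7]. Team decision problems in the sense of Radner [19] give further examples. In these the objective has a least value although the feasible region need not have a least element in any closed pointed cone ordering (Example 5.1).

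We ask the question of [14] for such programs: what structure is forced by the existence of a least value? Assume that (1.1) has a least value for every $m$ and every $q\succ0$. We show that there are completely positive maps $\Psi,\Phi,\pi$, independent of $m$ and $q$, such that the least value is $-\pi(G)$, where $G$ is the unique positive semidefinite solution of

$$G=A-B\,(D+\Phi(G))^{-1}B^*,\qquad \begin{bmatrix}A&B\\B^*&D\end{bmatrix}=\Psi(q). \tag{1.2}$$

The map $\Psi$ takes the linear part of the constraint to the $Z$-form $y\mapsto\operatorname{diag}(y,-\Phi(y))$. The new unknown $y$ is an $m\times m$ matrix over a matrix algebra of dimension at most $d$. We assume no block structure, complementarity condition, nondegeneracy, or uniqueness of the optimal $z$. The result holds over the real and the complex field. It also holds locally, for $q$ in a neighborhood of the identity whose radius does not depend on $m$.

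Most earlier work goes from structure to extremal solutions. This is the case in [21] and [1], and in the theory of Bellman equations on cones of Pates and Rantzer [17], where the state, the input, and the cone are given. Gowda and Tao [8] study $Z$-transformations on cones.

The closest results in the opposite direction are realization theorems. Operator monotone functions of several noncommuting variables are Schur complements or resolvents of pencils whose coefficients are in general infinite dimensional (Pascoe and Tully-Doyle [16], Pálfia [15]). Helton, McCullough, and Vinnikov [9] obtain finite realizations of matrix convex functions that are assumed to be rational. The value of (1.1) need not be rational, as the geometric mean shows. Our Lemma 3.2 is an infinite dimensional realization in the spirit of [15], [16]. The main step is to derive a finite equation from it.

Section 2 contains the definitions and the easy half of the characterization. In section 3 we attach a Hilbert space model to an objective with a least value. Section 4 proves the main result, Theorem 4.1. Section 5 gives consequences and an example.

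## 2. Definitions and notation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write $\mathbb M_k$ for $\mathbb F^{k\times k}$, $H_k$ for its self-adjoint part, $e_i$ for unit vectors, and $E_{ij}$ for matrix units. Inner products are linear in the first argument. A map between matrix spaces is *completely positive* if it is a finite sum $a\mapsto\sum_h B_h^*aB_h$. It is *unital* if it takes $I$ to $I$.

Let $V$ be a $d$-dimensional vector space over $\mathbb F$ with a conjugate-linear involution $x\mapsto x^*$. A *$*$-map* is a linear map $P:V\to\mathbb M_k$ with $P(x^*)=P(x)^*$. Let $V_m$ be the self-adjoint part of $V\otimes\mathbb M_m$. A map or an operator keeps its name when it is tensored with an identity. Thus $P(z)\in H_{km}$ for $z\in V_m$.

Throughout, $M:V\to\mathbb M_N$ and $c:V\to\mathbb M_s$ are $*$-maps, and $c\neq0$. For $q\in H_{Nm}$ put

$$\mathrm{FEA}(q,M)=\{z\in V_m: q+M(z)\succeq0\}.$$

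Problem (1.1) is the case $V=\mathbb F^d$, $s=1$.

Fix $0\le\alpha<1<\beta\le\infty$. Let $\mathcal D_m$ be the set of $q\in H_{Nm}$ with all eigenvalues in $(\alpha,\beta)$, and let $\mathcal D=\bigcup_m\mathcal D_m$. The main case is $\alpha=0$, $\beta=\infty$, in which $\mathcal D$ consists of all positive definite constant terms.

DEFINITION 2.1. *The pair $(M,c)$ has the* least element property *if, for every $q\in\mathcal D$, the closure of $c(\mathrm{FEA}(q,M))$ has a least element $\ell(q)$ in the Loewner order.*

A point $z\in\mathrm{FEA}(q,M)$ is a *minimizer* of a $*$-map $P$ if $P(z)\preceq P(z')$ for all $z'\in \mathrm{FEA}(q,M)$. We call $P$ *solvable* if it has a minimizer for every $q\in\mathcal D$. The block diagonal map $P\oplus P'$ is solvable exactly when $P$ and $P'$ have a common minimizer for every $q\in\mathcal D$.

*Remark* 2.1. A strictly feasible constant term becomes positive definite after a translation of $z$. Systems of several inequalities, each with its own constant term, are also covered. One places them on the diagonal of a single inequality and adds the off-diagonal blocks as new variables which do not occur in $c$.

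DEFINITION 2.2. *The pair $(M,c)$ is a* hidden $Z$-pair *if there are integers $r\ge1$, $n\ge0$, a $*$-map $X:V\to\mathbb M_r$, and completely positive maps $\Psi:\mathbb M_N\to\mathbb M_{r+n}$, $\Phi:\mathbb M_r\to\mathbb M_n$, $\pi:\mathbb M_r\to\mathbb M_s$, with $\Psi$ unital, such that*

(i) $\Psi(M(x))=\operatorname{diag}\big(X(x),-\Phi(X(x))\big)$ *for all $x\in V$;*

(ii) $c=\pi\circ X$;

(iii) *for all $m$ and $q\in\mathcal D_m$, the infimum of $\operatorname{tr}c(z)$ over $\mathrm{FEA}(q,M)$ equals the infimum of $\operatorname{tr}\pi(y)$ over the solutions $y\in H_{rm}$ of*

$$\Psi(q)+\operatorname{diag}(y,-\Phi(y))\succeq0. \tag{2.1}$$

Condition (i) is the counterpart of the equation $MX=Y$ in [14]. By (i) and (ii), (2.1) is a relaxation of the original program. Condition (iii) says that the relaxation loses nothing.

We use semidefinite duality in the following form [4, Chapter 2]. Let $q\succ0$ and let $\varphi$ be a real linear functional on $V_m$. Then $\varphi$ is bounded below on $\mathrm{FEA}(q,M)$ if and only if the set on the right below is nonempty, and in that case

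$$\inf_{z\in \mathrm{FEA}(q,M)}\varphi(z)=-\min\{\operatorname{tr}(qZ): Z\succeq0,\ \operatorname{tr}(M(z)Z)=\varphi(z)\ \ \forall z\in V_m\}. \tag{2.2}$$

The next lemma is of a standard kind. Its estimates follow the dynamic programming argument of Rantzer [20].

LEMMA 2.1. *Let $\Psi$ be unital and completely positive, let $\Phi$ be completely positive, and let $q\succ0$ have condition number $\kappa$. With $A,B,D$ as in (1.2), put $\mathcal F(G)=A-B(D+\Phi(G))^{-1}B^*$ for $G\succeq0$. Then $\mathcal F$ has a unique fixed point $G=G(q)$, and $-G$ is the least solution of (2.1). The iterates $G_0=0$, $G_{t+1}=\mathcal F(G_t)$ satisfy*

$$0\preceq G-G_t\preceq(1-1/\kappa)^t\,G. \tag{2.3}$$

*Proof.* Let $Q[\xi,\eta]$ be the quadratic form of $\Psi(q)$, and let $\lambda$ be the least eigenvalue of $q$. The eigenvalues of $\Psi(q)$ lie in $[\lambda,\kappa\lambda]$, and

$$\langle\mathcal F(G)\xi,\xi\rangle=\min_\eta\ \{Q[\xi,\eta]+\langle\Phi(G)\eta,\eta\rangle\}. \tag{2.4}$$

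Hence $\mathcal F$ is monotone and concave, with values between $\lambda I$ and $\kappa\lambda I$. The iterates therefore increase to a fixed point $G$, and $\mathcal F(0)\succeq G/\kappa$. Concavity gives $\mathcal F(\theta G)\succeq(\theta+(1-\theta)/\kappa)G$ for $0\le\theta\le1$, which proves (2.3).

The matrix $-G$ solves (2.1), with zero Schur complement. Let $y$ be any solution. Then $-y\preceq A\preceq\kappa G$. Suppose that $-y\preceq\theta G$ with $\theta\ge1$. Given $\xi$, choose $\eta$ attaining the minimum in (2.4). Then

$$-\langle y\xi,\xi\rangle\le Q[\xi,\eta]+\theta\langle\Phi(G)\eta,\eta\rangle=\theta\langle G\xi,\xi\rangle-(\theta-1)Q[\xi,\eta]\le\Big(\theta-\frac{\theta-1}{\kappa}\Big)\langle G\xi,\xi\rangle .$$

Repeating this step gives $y\succeq-G$. Finally, any fixed point $G'\succeq0$ dominates all the $G_t$, and $-G'$ solves (2.1). Hence $G'=G$. □

PROPOSITION 2.1. *A hidden $Z$-pair has the least element property, and $\ell(q)=-\pi(G(q))$.*

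*Proof.* If $z$ is feasible, then $X(z)$ solves (2.1). So $c(z)+\pi(G(q))\succeq0$ by Lemma 2.1. By (iii), the trace of this matrix can be made arbitrarily small. □

## 3. Least element property and models

We first pass to a smaller inequality for which the least value is attained.

LEMMA 3.1. *Let $(M,c)$ have the least element property. There is an isometry $J:\mathbb F^{N'}\to\mathbb F^N$, $N'\ge1$, such that $M'=J^*MJ$ has the following properties.*

(a) *There is $Z^\circ\succ0$ with $\operatorname{tr}(M'(x)Z^\circ)=\operatorname{tr}c(x)$ for all $x\in V$.*

(b) *The map $c$ is solvable for $M'$, and its least value on $\mathrm{FEA}(J^*qJ,M')$ is $\ell(q)$.*

*Proof.* For $Y\succeq0$ of order $sm$, let $\mathcal Z_m(Y)$ be the dual feasible set in (2.2) for $\varphi(z)=\operatorname{tr}(c(z)Y)$. It is nonempty, and both sides of (2.2) equal $\operatorname{tr}(\ell(q)Y)$ for $q\in\mathcal D_m$.

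Choose an element of $\mathcal Z_1(I)$ of largest rank, and let $F$ be its range. By convexity, all elements of $\mathcal Z_1(I)$ have range in $F$. Let $Z\in\mathcal Z_m(Y)$. Take $\theta>0$ with $\theta I\succeq Y$, and take $Z'\in\mathcal Z_m(\theta I-Y)$. The partial trace of $(Z+Z')/(\theta m)$ over $\mathbb F^m$ lies in $\mathcal Z_1(I)$. Hence $Z$ has range in $F\otimes\mathbb F^m$. Since $c\ne0$, it follows that $F\neq0$.

Let $J$ be an isometry onto $F$. The compression of the chosen element gives (a) for self-adjoint $x$. The identity extends to all $x$: by linearity if $\mathbb F=\mathbb C$, and because both sides vanish on skew elements if $\mathbb F=\mathbb R$.

The dual feasible sets for $M'$ are the compressions of the sets $\mathcal Z_m(Y)$. By (2.2), the infimum of $\operatorname{tr}(c(z)Y)$ on $\mathrm{FEA}(J^*qJ,M')$ is therefore $\operatorname{tr}(\ell(q)Y)$ for every $Y\succeq0$. So $c(z)\succeq\ell(q)$ on this set, and the infimum of $\operatorname{tr}c(z)$ is $\operatorname{tr}\ell(q)$.

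Put $W=J^*qJ+M'(z)$. By (a), $\operatorname{tr}c(z)$ differs by a constant from $\operatorname{tr}(W(Z^\circ\otimes I))$, whose sublevel sets in $W\succeq0$ are compact. Hence the infimum is attained, and there $c(z)=\ell(q)$. Every constant term for $M'$ with eigenvalues in $(\alpha,\beta)$ has the form $J^*qJ$ with $q\in\mathcal D$. This proves (b). □

DEFINITION 3.1. *A* model *of a $*$-map $P:V\to\mathbb M_k$ consists of a Hilbert space $\mathcal K$ carrying a unital $*$-representation of $\mathbb M_N$, an orthogonal projection $\Pi$ on $\mathcal K$, and a linear map $v:\mathbb F^k\to\mathcal K$ such that, for all $x\in V$,*

$$\Pi v=0,\qquad \Pi M(x)\Pi=0,\qquad \Pi M(x)v=0,\qquad v^*M(x)v=P(x).$$

A positive definite $q\in H_{Nm}$ acts on $\mathcal K\otimes\mathbb F^m$. Put

$$\Gamma(q)=\Pi(\Pi q\Pi)^{-1}\Pi,\qquad v(q)=v-\Gamma(q)qv,\qquad\gamma(q)=v(q)^*q\,v(q),$$

where the inverse is taken on the range of $\Pi$. The vector $v(q)\xi$ minimizes $\langle qf,f\rangle$ over $f\in v\xi+\operatorname{ran}\Pi$. By Definition 3.1,

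$$v(q)^*\,(q+M(z))\,v(q)=\gamma(q)+P(z).$$

So $P(z)\succeq-\gamma(q)$ for every feasible $z$. Equality holds if and only if $z$ satisfies the complementarity condition

$$(q+M(z))\,v(q)=0. \tag{3.1}$$

We call the model *exact* if, for each $q\in\mathcal D$, some feasible $z$ satisfies (3.1). In that case $P$ is solvable, its least value is $-\gamma(q)$, and its minimizers are precisely the feasible solutions of (3.1).

Suppose $P,P':V\to\mathbb M_k$ have models $v,v'$. Then $\xi\mapsto(v\xi,v'\xi)$ defines a model of $P+P'$ on the direct sum of the two spaces. By (3.1), this *sum* is exact if both models are exact and $P\oplus P'$ is solvable.

LEMMA 3.2. *Every solvable $*$-map $P$ has an exact model.*

*Proof.* Let $y(q)$ be the least value of $P$. We first note that

$$y(q_1\oplus\dots\oplus q_h)=y(q_1)\oplus\dots\oplus y(q_h). \tag{3.2}$$

Indeed, the feasible region is invariant under conjugation by $\operatorname{diag}(\pm I,\dots,\pm I)$, so the left side is block diagonal. Diagonal blocks and direct sums of feasible points are feasible, and (3.2) follows.

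Index all pairs $(q_i,\xi_i)$ with $q_i\in\mathcal D_{m_i}$ and $\xi_i=\sum_\mu\xi_{i\mu}\otimes e_\mu\in\mathbb F^k\otimes\mathbb F^{m_i}$. We look for a Hilbert space $\mathcal H$ and vectors $f_i=\sum_\mu f_{i\mu}\otimes e_\mu$, with $f_{i\mu}\in\mathcal K=\mathbb F^N\otimes\mathcal H$, such that

$$\langle M(x)f_{i\mu},f_{j\nu}\rangle=\langle P(x)\xi_{i\mu},\xi_{j\nu}\rangle\quad(x\in V), \tag{3.3}$$

$$\langle q_if_i,f_i\rangle=-\langle y(q_i)\xi_i,\xi_i\rangle. \tag{3.4}$$

Consider first finitely many indices. Put $q=\bigoplus q_i$ and $\xi=\bigoplus\xi_i$, and apply (2.2) to $\varphi(z)=\langle P(z)\xi,\xi\rangle$. Writing the optimal $Z$ as a Gram matrix gives $f=\bigoplus f_i$ with

$$\langle M(z)f,f\rangle=\langle P(z)\xi,\xi\rangle,\qquad\langle qf,f\rangle=-\langle y(q)\xi,\xi\rangle.$$

As in Lemma 3.1, the first identity extends to all $z\in V\otimes\mathbb M_m$, where $m=\sum m_i$. Taking for $z$ the tensor product of $x$ and a matrix unit gives (3.3). Evaluating (3.3) at a minimizer for $q_i$ gives "$\ge$" in (3.4). By (3.2), the sum of these inequalities is an equality. Hence (3.4) holds.

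Each equation in (3.3) and (3.4) is a closed condition on finitely many inner products of the $\mathcal H$-components of the $f_{i\mu}$. Moreover, (3.4) bounds $\|f_i\|$ by a number depending only on $i$. By Tychonoff's theorem there is a positive semidefinite kernel satisfying all the conditions at once. Its Gram representation gives $\mathcal H$ and the vectors $f_{i\mu}$.

Let $\mathcal B\subseteq\mathcal K\oplus\mathbb F^k$ be the span of the pairs $(f_{i\mu},\xi_{i\mu})$. Let $\Pi$ project onto the closure of $\{f:(f,0)\in\mathcal B\}$. Choose a linear map $v'$ with $(v'\xi,\xi)\in\mathcal B$ for all $\xi\in\mathbb F^k$, and put $v=(I-\Pi)v'$. By (3.3) this is a model of $P$.

Since $f_i\in v\xi_i+\operatorname{ran}\Pi$, equation (3.4) gives $\gamma(q)\preceq-y(q)$ on $\mathcal D$. The reverse inequality holds in every model, so the model is exact. □

Let $\mathfrak A$ be the space of formal linear combinations of words $a_1\Pi a_2\Pi\cdots\Pi a_h$, where $h\ge1$ and $a_i\in\mathbb M_N$. Elements of $\mathfrak A$ can be evaluated in any model. Their values form the $*$-algebra generated by $\mathbb M_N$ and $\Pi$.

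LEMMA 3.3. *For $a\in\mathfrak A$, the matrix $v^*av$ is the same in all exact models of $P$.*

*Proof.* All exact models have the same function $\gamma$ on $\mathcal D$. Since $\Pi v=0$, for self-adjoint $\Delta$ and small real $t$ we have

$$\gamma(I+t\Delta)=v^*v+\sum_{h\ge1}(-1)^{h-1}t^h\,v^*\Delta(\Pi\Delta)^{h-1}v .$$

Take $m=h+1$ and $\Delta=\sum_{i=1}^h(a_i\otimes E_{i,i+1}+a_i^*\otimes E_{i+1,i})$. The $(1,h+1)$ block of the coefficient of $t^h$ is $(-1)^{h-1}v^*a_1\Pi\cdots\Pi a_hv$. □

## 4. Characterization of hidden $Z$-pairs

The proof of the main theorem uses two ways of enlarging a solvable objective. The first completes it to a matrix algebra. It rests on the correspondence between dominated positive maps and elements of a commutant, which goes back to Arveson [3]. Here the commutant turns out to be finite dimensional.

LEMMA 4.1. *Let $P\ne0$ be solvable. There is a $*$-map $X:V\to\mathbb M_r$, $1\le r\le d$, with the following properties.*

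(a) *$X$ has an exact model $(\mathcal L,\Pi,u)$ in which $u$ is an isometry.*

(b) *$X(V)$ is a unital $*$-subalgebra of $\mathbb M_r$ of dimension $r$.*

(c) *$P$ is the composition of $X$ with a completely positive map, and $P$ and $X$ have the same minimizers.*

(d) *If a $*$-map $P'$ vanishes on $\ker X$ and $X\oplus P'$ is solvable, then $P'=\Phi\circ X$ with $\Phi$ completely positive.*

*Proof.* Let $(\mathcal K,\Pi,v)$ be an exact model of $P:V\to\mathbb M_k$. Let $\mathfrak A$ act on the first factor of $\mathcal K\otimes\mathbb F^k$, and put $\omega=\sum_i ve_i\otimes e_i\neq0$. The closure $\mathcal L$ of $\mathfrak A\omega$ reduces $\mathbb M_N$ and $\Pi$, and $(\mathcal L,\Pi,\omega)$ is a model of $\operatorname{tr}P$. We have $\omega(q)\eta=\sum_i v(q)(e_i\otimes\eta)\otimes e_i$. Hence every minimizer $z$ of $P$ satisfies

$$(q+M(z))\,\omega(q)=0. \tag{4.1}$$

Let $\mathcal C$ be the $*$-algebra of bounded operators on $\mathcal L$ that commute with $\mathfrak A$. For $T\in\mathcal C$ define a linear functional $\tau(T)$ on $V$ by

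$$\tau(T)(x)=\langle M(x)T\omega,\omega\rangle .$$

Then $\tau(T^*)(x^*)=\overline{\tau(T)(x)}$. So a self-adjoint $l\times l$ matrix $T=(T_{ij})$ over $\mathcal C$ defines a $*$-map $P_T=(\tau(T_{ij}))$.

*Step 1: positive matrices over $\mathcal C$ give exact models.* Let $T=S^*S$, where $S$ is an $h\times l$ matrix over $\mathcal C$. Every $T\succeq0$ has this form. Define $v_S:\mathbb F^l\to\mathcal L^h$ by $v_Se_j=(S_{1j}\omega,\dots,S_{hj}\omega)$. The entries of $S$ commute with $\mathfrak A$, so $v_S$ is a model of $P_T$, and

$$(v_S^*av_S)_{ij}=\langle aT_{ij}\omega,\omega\rangle\qquad(a\in\mathfrak A). \tag{4.2}$$

The components of $v_S(q)(e_j\otimes\eta)$ are the vectors $S_{ij}\omega(q)\eta$. By (4.1), the model is exact, and every minimizer of $P$ is a minimizer of $P_T$.

*Step 2: if $T$ is self-adjoint and $P\oplus P_T$ is solvable, then $T\succeq0$.* Write $T=T'-T''$ with $T',T''$ positive matrices over $\mathcal C$. By Lemma 3.2, $P_T$ has an exact model $w$. A common minimizer of $P$ and $P_T$ also minimizes $P_{T''}$. Hence the sum of $w$ and the model of $P_{T''}$ from Step 1 is an exact model of $P_{T'}$.

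Compare this with the model of $P_{T'}$ from Step 1. Lemma 3.3 and (4.2) give

$$(w^*aw)_{ij}=\langle aT_{ij}\omega,\omega\rangle\qquad(a\in\mathfrak A).$$

Consequently, for $a_1,\dots,a_l\in\mathfrak A$,

$$\sum_{i,j}\langle T_{ij}a_j\omega,a_i\omega\rangle=\sum_{i,j}(w^*a_i^*a_jw)_{ij}=\Big\|\sum_ja_jwe_j\Big\|^2\ge0 .$$

Since $\mathfrak A\omega$ is dense in $\mathcal L$, we get $T\succeq0$.

*Step 3: $\tau$ is injective.* Suppose $\tau(T_0)=0$. Both matrices $T=\pm\left[\begin{smallmatrix}0&T_0\\T_0^*&0\end{smallmatrix}\right]$ have $P_T=0$. By Step 2 both are positive, so $T_0=0$. Thus $r=\dim\mathcal C$ satisfies $1\le r\le d$.

*Step 4: construction of $X$.* By Step 3, the map $T\mapsto T\omega$ is injective on $\mathcal C$. Choose a basis $T_1,\dots,T_r$ of $\mathcal C$ for which the vectors $T_i\omega$ are orthonormal. Put $ue_i=T_i\omega$ and $X(x)=u^*M(x)u$. Step 1, with $S=(T_1,\dots,T_r)$, proves (a) and shows that minimizers of $P$ minimize $X$.

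The space $\mathcal C\omega=\operatorname{ran}u$ reduces $\mathcal C$. So the compression $X(x)$ of $M(x)$ to this space commutes with $\mathcal C$. The operators on $\mathcal C\omega$ commuting with $\mathcal C$ form a unital $*$-algebra. Its dimension is at most $r$, because such an operator is determined by its value at $\omega$. On the other hand, the entries $\tau(T_i^*T_j)$ of $X$ span $\tau(\mathcal C)$, so $\dim X(V)=r$. This proves (b).

If $T=S^*S$, define matrices $B_i$ by $B_ie_j=u^*S_{ij}\omega$. Then

$$P_T(x)=\sum_iB_i^*X(x)B_i. \tag{4.3}$$

Now let $T_{ij}$ be the compression of $I\otimes E_{ij}$ from $\mathcal K\otimes\mathbb F^k$ to $\mathcal L$. These operators belong to $\mathcal C$. The matrix $T=(T_{ij})$ is positive, being a compression of the positive matrix $(I\otimes E_{ij})$. Also $\tau(T_{ij})(x)=\langle M(x)ve_j,ve_i\rangle$, so $P_T=P$. By (4.3), $P$ is a completely positive image of $X$. In particular minimizers of $X$ minimize $P$, and (c) follows.

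In (d), the entries of $P'$ lie in the span $\tau(\mathcal C)$ of the entries of $X$. So $P'=P_T$ for a matrix $T$ over $\mathcal C$, which is self-adjoint by Step 3. By (c) and Step 2, $T\succeq0$, and (4.3) applies. □

The second enlargement splits a finite dimensional piece off a model. Such a splitting is one step of a block Lanczos process, or of Milton's field equation recursion [13]. We show that the objective left over after this step can be minimized together with the original one.

LEMMA 4.2. *Suppose there is $Z^\circ\succ0$ with $\operatorname{tr}(M(x)Z^\circ)=\operatorname{tr}c(x)$ for all $x\in V$. Let $X:V\to\mathbb M_r$ have an exact model $(\mathcal K,\Pi,u)$, and suppose that every minimizer of $X$ minimizes $c$. Let $R$ be the orthogonal projection onto*

$$\mathcal K_0=\operatorname{span}\{au\xi:\ a\in\mathbb M_N,\ \xi\in\mathbb F^r\}.$$

*Let $\iota:\mathbb F^n\to\mathcal K_0$ be an isometry onto $\operatorname{ran}(R\Pi)$, and put $X^+(x)=-\iota^*M(x)\iota$. Then $u^*\iota=0$, $u^*M(x)\iota=0$ for all $x\in V$, and $X\oplus X^+$ is solvable.*

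*Proof.* The projection $R$ commutes with $\mathbb M_N$, and $Ru=u$. Hence $u^*R\Pi=u^*\Pi=0$ and $u^*M(x)R\Pi=u^*M(x)\Pi=0$. This gives the first two assertions.

Fix $q\in\mathcal D_m$. We obtain a common minimizer for $q$ as a limit of minimizers for larger problems. Let $l=N^2m$, index the unit vectors of $\mathbb F^l$ by triples $(i,j,h)$, and put

$$\Delta=\sum_{i,j\le N,\ h\le m}E_{ij}\otimes e_he_{(i,j,h)}^*,\qquad q_\varepsilon=\begin{bmatrix}I&\varepsilon\Delta^*\\ \varepsilon\Delta&q\end{bmatrix}.$$

The blocks refer to $\mathbb F^{l+m}=\mathbb F^l\oplus\mathbb F^m$. The operator $\Delta u$ maps $\mathbb F^r\otimes\mathbb F^l$ onto $\mathcal K_0\otimes\mathbb F^m$.

For small $\varepsilon>0$ we have $q_\varepsilon\in\mathcal D_{l+m}$. Let $z_\varepsilon$ be a minimizer of $X$ for $q_\varepsilon$, and put $W_\varepsilon=q_\varepsilon+M(z_\varepsilon)\succeq0$. Since $0$ is feasible, $\operatorname{tr}c(z_\varepsilon)\le0$. Thus

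$$\operatorname{tr}(W_\varepsilon(Z^\circ\otimes I))\le\operatorname{tr}(q_\varepsilon(Z^\circ\otimes I)),$$

and the $W_\varepsilon$ are bounded. Along a sequence $\varepsilon\to0$ they converge to a positive semidefinite matrix $W_0$ in the closed affine space $q_0+M(V_{l+m})$. The lower diagonal block of $W_0$ is $W=q+M(z)$ for some $z\in\mathrm{FEA}(q,M)$.

Passing to the limit in $W_\varepsilon u(q_\varepsilon)=0$ gives $Wu(q)=0$. So $z$ minimizes $X$. It remains to show that $z$ minimizes $X^+$.

Let $\xi\in\mathbb F^r\otimes\mathbb F^l$. Since $\Pi u=0$,

$$u(q_\varepsilon)(\xi\oplus0)=(u\xi\oplus0)-\varepsilon\,\Gamma(q_\varepsilon)(0\oplus\Delta u\xi).$$

The operator $W_\varepsilon$ annihilates this vector and commutes with $R$. Apply $I-R$, which removes the first term, divide by $\varepsilon$, and pass to the limit. We obtain

$$W(I-R)f_\xi=0,\qquad\text{where } f_\xi=\Gamma(q)\Delta u\xi\in\operatorname{ran}\Pi. \tag{4.4}$$

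As $\xi$ varies, $Rf_\xi$ runs through the range of $R\Gamma(q)R$. This operator is self-adjoint, has finite rank, and has the same kernel as $\Pi R$. Its range is therefore that of $R\Pi$. So for every $\eta\in\mathbb F^n\otimes\mathbb F^m$ there is $\xi$ with $Rf_\xi=\iota\eta$.

Put $f'=(I-R)f_\xi$, and let $z'\in\mathrm{FEA}(q,M)$. Since $\Pi M(z')\Pi=0$,

$$0=\langle M(z')f_\xi,f_\xi\rangle=\langle M(z')\iota\eta,\iota\eta\rangle+\langle M(z')f',f'\rangle .$$

Hence

$$\langle X^+(z')\eta,\eta\rangle=\langle M(z')f',f'\rangle\ge-\langle qf',f'\rangle .$$

By (4.4), equality holds for $z'=z$. As $\eta$ was arbitrary, $z$ minimizes $X^+$. □

We can now establish the converse of Proposition 2.1.

THEOREM 4.1. *Let $M:V\to\mathbb M_N$ and $c\ne0$ be $*$-maps, and let $d=\dim V$. The following are equivalent.*

(a) *For every $m$ and every $q\in\mathcal D_m$, the closure of $c(\mathrm{FEA}(q,M))$ has a least element $\ell(q)$.*

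(b) *$(M,c)$ is a hidden $Z$-pair.*

*When these hold, the data in Definition 2.2 can be chosen so that $r\le d$, $r+n\le N^2r$, and $X(V)$ is a unital $*$-algebra of dimension $r$. For every $q\in\mathcal D$ we have $\ell(q)=-\pi(G)$, where $G$ is the unique positive semidefinite solution of (1.2).*

*Proof.* By Proposition 2.1, (b) implies (a) and the formula for $\ell(q)$.

Assume (a). Take $J$ and $M'$ from Lemma 3.1. In the rest of the proof, minimizers, solvability, and models refer to $M'$.

Among all solvable $*$-maps having $c$ as a direct summand, choose one, $P$, whose kernel has least dimension. Such maps exist because $c$ is solvable. Let $X$ and $u$ be given by Lemma 4.1. By part (c) of that lemma, $\ker X\subseteq\ker P$, and $c=\pi\circ X$ with $\pi$ completely positive. This is (ii), and it shows that minimizers of $X$ minimize $c$.

Lemma 4.2 now gives $R$, $\iota$, and $X^+$, with $X\oplus X^+$ solvable. Since $P$ and $X$ have the same minimizers, $P\oplus X^+$ is solvable. By the choice of $P$, the map $X^+$ vanishes on $\ker P$, and hence on $\ker X$. Lemma 4.1(d) yields

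$$X^+=\Phi\circ X\qquad\text{with }\Phi\text{ completely positive}.$$

The map $U=[\,u\ \ \iota\,]:\mathbb F^{r+n}\to\mathcal K_0$ is an isometry, so $r+n\le\dim\mathcal K_0\le N^2r$. Define

$$\Psi(a)=U^*(J^*aJ)U\qquad(a\in\mathbb M_N).$$

The representation of $\mathbb M_{N'}$ on $\mathcal K_0$ is a finite sum of copies of the standard one. Hence $\Psi$ is unital and completely positive. By Lemma 4.2,

$$\Psi(M(x))=\operatorname{diag}(X(x),-X^+(x)),$$

which is (i).

To prove (iii), let $q\in\mathcal D$ and $q'=J^*qJ$. Let $z$ be a minimizer of $X$ for $q'$, and put $W=q'+M'(z)$ and $G=-X(z)$. Since $0$ is feasible, $G\succeq0$.

For each $\xi$, the operator $W$ annihilates $u(q')\xi$. It therefore annihilates $Ru(q')\xi$, which has the form $u\xi+\iota\eta$. Thus

$$U^*WU=\begin{bmatrix}A-G&B\\B^*&D+\Phi(G)\end{bmatrix}$$

has a null vector $(\xi,\eta)$ for every $\xi$. Its lower right block is positive definite, so its Schur complement is zero. This is (1.2), and $G=G(q)$ by Lemma 2.1.

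By Lemma 3.1(b), $\ell(q)=c(z)=-\pi(G(q))$. By Lemma 2.1, both infima in (iii) are then equal to $-\operatorname{tr}\pi(G(q))$. □

*Remark* 4.1. By (2.4), equation (1.2) can be written as

$$G=\min_K\left\{\begin{bmatrix}I\\K\end{bmatrix}^*\Psi(q)\begin{bmatrix}I\\K\end{bmatrix}+K^*\Phi(G)K\right\},$$

with the minimum in the Loewner order. The choice of $K$ corresponds to the choice of a representative submatrix in the VLCP. The positive cone of the algebra $X(V)$ takes the place of the simplicial cone of [14]. In [14, Theorem 3.2] the shape of the cone and the complementarity of the least element are hypotheses, whereas here both are conclusions.

## 5. Consequences and an example

A VLCP with a hidden $Z$-matrix reduces to one linear program. In our setting the semidefinite program reduces to an iteration of Schur complements.

COROLLARY 5.1. *Let $(M,c)$ be a fixed pair with the least element property, and fix data as in Theorem 4.1. For $q\in\mathcal D_m$ with condition number $\kappa$, the iterates of Lemma 2.1 satisfy*

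$$0\preceq-\pi(G_t)-\ell(q)\preceq(1-1/\kappa)^t\,(-\ell(q)).$$

*Thus relative accuracy $\varepsilon\le 1/2$ is reached in $O(m^3\kappa\log(1/\varepsilon))$ arithmetic operations, with a constant depending only on $(M,c)$.*

*Proof.* Apply $\pi$ to (2.3). Each iteration takes a fixed number of sums, products, and inversions of matrices of order $O(m)$. □

The Loewner order on the objective may be replaced by any ordering that is compatible with compressions.

COROLLARY 5.2. *Let $\mathbb F=\mathbb C$, and let $L:V\to V'$ be a nonzero linear map into a finite dimensional space with involution, with $L(x^*)=L(x)^*$. Let $C_m\subseteq V'_m$ be closed convex cones such that $C_1$ is pointed and $\eta^*C_m\eta\subseteq C_1$ for all $\eta\in\mathbb C^m$. Suppose that, for all $m$ and $q\in\mathcal D_m$, the projection $L(\mathrm{FEA}(q,M))$ has a least element with respect to $C_m$. Then this element is a fixed linear image of the solution $G(q)$ of a fixed equation of the form (1.2), with $r\le d$.*

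*Proof.* Since $C_1$ is closed and pointed, the dual of $V'$ has a basis $p_1,\dots,p_h$ of self-adjoint functionals that are nonnegative on $C_1$. For $y\in C_m$ we have $\eta^*p_i(y)\eta=p_i(\eta^*y\eta)\ge0$, so $p_i(y)\succeq0$. Hence $c=\operatorname{diag}(p_1\circ L,\dots,p_h\circ L)$ is solvable. Since $L$ is a linear function of $c$, Theorem 4.1 gives the result. □

The next example shows that the compression $\Psi$ cannot be replaced by a change of variables.

*Example* 5.1. Let $N=k+l$, let $\mathcal G$ be a subspace of $\mathbb F^{l\times k}$, and let $C\succeq0$ have order $l$. One may think of $\mathcal G$ as the set of decision rules permitted by the information pattern of a team. With orthogonality taken in the trace inner product, put

$$V=\left\{x=\begin{bmatrix}x_{11}&x_{12}\\x_{21}&0\end{bmatrix}:\ x_{21},\,x_{12}^*\in\mathcal G^\perp\right\},$$

$$c(x)=\frac{\operatorname{tr}x_{11}}{k},\qquad M(x)=x-\operatorname{diag}(0,c(x)C).$$

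Let $\mathbb M_N$ act on $\mathbb F^{N\times k}$ by left multiplication. Let $\Psi$ be the compression to the space of matrices $\left[\begin{smallmatrix}\lambda I\\K\end{smallmatrix}\right]$ with $\lambda\in\mathbb F$ and $K\in\mathcal G$. Then $\Psi(x)=\operatorname{diag}(c(x),0)$ for $x\in V$. So (i) and (ii) hold with $r=1$, $X=c$, and $\Phi(y)=y\widehat C$, where $\widehat C$ is the compression to $\mathcal G$ of multiplication by $C$.

To check (iii), let $G=G(q)$ and $\tilde q=q+\operatorname{diag}(0,C\otimes G)$. The Schur complement of $\Psi(\tilde q)$ is $G$. Since $\tilde q_{22}\succ0$, there is $K\in\mathcal G\otimes\mathbb M_m$ with $\tilde q_{21}+\tilde q_{22}K\in\mathcal G^\perp\otimes\mathbb M_m$. Put

$$W=[-K\ \ I]^*\,\tilde q_{22}\,[-K\ \ I],\qquad z=W-\tilde q\in V_m .$$

As $W$ annihilates $\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$, the matrix $\Psi(W)=\Psi(\tilde q)+\operatorname{diag}(c(z),0)$ has zero Schur complement. Hence $c(z)=-G$ and $q+M(z)=W\succeq0$. So $(M,c)$ is a hidden $Z$-pair.

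Now take $C=0$, $\mathcal G^\perp\ne0$, $m=1$, and $q=I$. The feasible region is given by $x_{11}\succeq x_{21}^*x_{21}-I$. Fix $0\neq Y\in\mathcal G^\perp$. Through each feasible point passes the feasible curve

$$t\mapsto\big(x_{11}+t(Y^*x_{21}+x_{21}^*Y)+t^2Y^*Y,\ \ x_{21}+tY\big),\qquad t\in\mathbb R,$$

whose tangent is nonzero. Hence no point minimizes an open set of linear functionals. The region therefore has no least element with respect to any closed pointed convex cone. By Lemma 2.1, no invertible change of variables turns it into the solution set of an inequality (2.1).

*Remark* 5.1. By Lemmas 3.1 and 3.2, $\ell(q)=-\gamma(J^*qJ)$ is real analytic on each $\mathcal D_m$. Suppose the constraint is a system of scalar inequalities, treated as in Remark 2.1, and $s=1$. Then for $m=1$ the value is piecewise linear as well as analytic, and so it is linear on $\mathcal D_1$. A switch between finitely many rows that produces a kink in the value, as in the VLCP, is therefore incompatible with least values at all matrix sizes. The alternatives have to form a linear space, as the matrices $K$ in Remark 4.1 do.

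*Remark* 5.2. Theorem 4.1 uses every matrix size $m$ and every $q\in\mathcal D_m$. It makes no claim about programs that have a least value only for $m=1$, or only for $q$ in a proper subspace. The proof establishes the existence of $\Psi$, $\Phi$, and $\pi$ but does not compute them, and condition (iii) is not a finite test. We do not know whether the least element property is decided by the sizes $m$ up to a bound depending on $N$ and $d$.
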